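# The exact cost of reduced precision storage for empirical null estimation and false discovery rate control

Claude

*Autonomous unpublished manuscript*

## Abstract

The results of large multiple testing experiments are often archived as rounded $p$-values, from which the null distribution must later be estimated. We determine the cost of rounding in the Gaussian two-groups model, with unknown null mean and variance and arbitrary non-null effects. For every order-preserving encoding that meets a regularity condition, we find the asymptotic minimax risk for the null mean, including its constant. It is determined by the height of a planar quadrature domain, to which each informative cut point contributes area $2\pi$. We evaluate this height for the integer encodings used in neuroimaging. With $n$ tests, keeping the full-precision rate takes order $\log n$ bits per test if $p$-values are rounded uniformly. It takes $\log_2\log n+O(1)$ bits under the best order-preserving encoding, and $\log_2\log\log n+O(1)$ bits if order need not be preserved. No fixed number of bits identifies the null. We also give a rule with finite-sample control of the false discovery proportion. For uniformly rounded $p$-values and a known null proportion, its loss against an oracle is asymptotically the smallest possible.

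# 1 Introduction

An imaging or genomic experiment may test millions of hypotheses at once. Let $N_R$ be the number of rejections and $N_{01}$ the number of false ones. The usual aim is to control the false discovery proportion $\mathrm{FDP}=N_{01}/\max(N_R,1)$ or its expectation, the false discovery rate (FDR; Benjamini & Hochberg, 1995).

Standard procedures require the null distribution of the $z$-scores $Z_i=\Phi^{-1}(1-P_i)$, where $P_i$ is the $i$th $p$-value and $\Phi$ is the standard normal distribution function. Efron (2004) argued that this distribution is often not standard normal and should be estimated from the data. In the Gaussian two-groups model, the $z$-scores have distribution function

$$F(z)=\int\Phi\left(\frac{z-\mu-\theta}{\sigma}\right)G(\mathrm d\theta),\qquad \pi_0=G(\{0\})\ge1-\varepsilon. \tag{1}$$

Here $N(\mu,\sigma^2)$ is the empirical null and $G$ is the distribution of the effects. Jin & Cai (2007) and Cai & Jin (2010) estimated the null under smoothness conditions on $G$. Kotekal & Gao (2025) removed these conditions and showed that, for fixed $\varepsilon<1/2$, the minimax error for $\mu$ has order $(\log n)^{-1/2}$. Wang et al. (2026) studied adaptive confidence intervals. Roquain & Verzelen (2022) determined when FDR control with an unknown null can mimic an oracle under arbitrary alternatives. All of these works observe the $z$-scores exactly.

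Archived data are often far from exact. Nguyen et al. (2018) pointed out that neuroimaging volumes may hold $p$-values as 8-bit or 16-bit integers. They fitted two normal components to the binned $z$-scores and studied the consistency of the fit. Their simulations suggested that FDR control remains feasible, and that rounding test statistics is better than rounding $p$-values. This raises three questions. How much information about the null does a given encoding retain? How many bits are needed? What does a guarantee on false discoveries then cost?

We answer these questions in model (1), which contains the two-normal model whenever the null component is the heavier and narrower of the two. Our main result expresses the minimax risk under a general set of cut points through a free boundary problem in the plane. Solving that problem gives an efficiency curve for stored $p$-values and a sharp bound over all encodings with a given number of bins.

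Parallel work on quantization addresses different problems. Xiang (2019) and Dubey & Huo (2026) consider multiple testing from quantized $p$-values with a known null. Tai & Aragam (2023) learn finite normal mixtures from censored data, and Kalavasis et al. (2026) estimate a single normal mean from coarse data. Abdalla & Chen (2026) study robust mean estimation under quantization.

Several of our tools are borrowed. Bounding the non-null characteristic function by one, and matching Fourier transforms for lower bounds, follow Kotekal & Gao (2025) and Cai & Jin (2010). The reduction to two closest models is that of Donoho & Liu (1991). That prescribed zeros force holomorphic functions to be small on a free boundary domain is familiar from partial Bergman kernels (Ross & Singer, 2017). The same domains are the screening regions of Lieb et al. (2019).

Section 2 states the main theorem, and Section 3 applies it to particular encodings. Section 4 treats FDR control, and Section 5 concludes. Proofs are in the Appendix.

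# 2 The Information Retained under Integer Storage

## 2.1 Model and Encodings

Fix $\varepsilon\in(0,1/2)$, $A>0$ and $0<\underline\sigma\le\bar\sigma$. A *model* is a triple $(\mu,\sigma,G)$ as in (1), with $|\mu|\le A$ and $\sigma\in[\underline\sigma,\bar\sigma]$. The pairs $(\Theta_i,Z_i)$, $i\le n$, are independent, with $\Theta_i\sim G$ and $Z_i\mid\Theta_i\sim N(\mu+\Theta_i,\sigma^2)$. Hypothesis $i$ is null if $\Theta_i=0$. Write $\phi=\Phi'$, $\bar\Phi=1-\Phi$, and

$$L=\log n,\qquad \kappa=\arcsin\frac{\varepsilon}{1-\varepsilon}.$$

An *order-preserving encoding* is a set $B=B_n$ of $m-1$ cut points. We observe only which of the $m$ bins contains each $Z_i$, so that each test occupies $\gamma=\log_2m$ bits. The minimax risk is

$$R_n=\inf_{\hat\mu}\sup_{(\mu,\sigma,G)}\mathbb E|\hat\mu-\mu|,$$

where $\hat\mu$ uses only the stored data.

We use the names of Nguyen et al. (2018) for two encodings. The *$p$-type* encoding rounds $P_i$ to $m$ equally spaced values in $[0,1]$. Its cut points are $\Phi^{-1}\{(j-\frac12)/(m-1)\}$, $1\le j<m$. The *$T$-type* encoding with step $h$ and range $a$ has as its cut points the numbers $(j+\frac12)h$, $j\in\mathbb Z$, that lie in $[-a,a]$. We fix $a$ in advance.

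## 2.2 The Bandwidth of an Encoding

Identify the plane with the points $z=x+iy$. For finite $U\subset\mathbb R$, let $w_U$ be the smallest nonnegative function satisfying $\Delta w\le1-2\pi\sum_{b\in U}\delta_b$ in the sense of distributions. The set $\Omega_U=\{w_U>0\}$ is bounded and open, and

$$\Delta w_U=\mathbb I_{\Omega_U}-2\pi\sum_{b\in U}\delta_b. \tag{2}$$

It is the *quadrature domain* of $U$ (Sakai, 1982; Gustafsson & Sakai, 1994), the region filled when area $2\pi$ of fluid is injected at each point of $U$. Define

$$H_U(x)=\sup\{y:x+iy\in\Omega_U\},\qquad \bar H_U=\max_xH_U(x),$$

with $\sup\emptyset=0$.

With finitely many observations, some cut points are redundant. For each $\sigma$, choose a subset $S(\sigma)$ of $B/\sigma$ that maximizes

$$\det\left(n\,e^{-(b-b')^2/4}\right)_{b,b'\in S}. \tag{3}$$

The *bandwidth* of the encoding is

$$\omega=\inf_{\sigma\in[\underline\sigma,\bar\sigma]}\frac{H_{S(\sigma)}(0)}{\sigma}.$$

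## 2.3 The Effect on Estimation of the Null

Call a sequence of encodings *regular* if $\omega\to\infty$ and the following two conditions hold.

* We have $\bar H_{S(\sigma)}=O(H_{S(\sigma)}(0))$, uniformly in $\sigma$.
* The cut points are at most $e^{o(\omega^2)}$ in absolute value, and the bins are at least $e^{-o(\omega^2)}$ wide.

The first says that the encoding is not much more informative elsewhere than it is near the null. The second excludes exponentially remote or narrow bins.

**Theorem 1.** *For every regular sequence of order-preserving encodings,*

$$R_n=(1+o(1))\,\frac{\kappa}{\omega}.$$

The estimator is simple to describe. Let $\hat F$ be the empirical distribution function, which is observed on $B$, and put

$$\mathcal C_\eta=\left\{(\mu,\sigma,G):\max_{b\in B}|F(b)-\hat F(b)|\le\eta\right\}. \tag{4}$$

Take $\eta=\omega/\sqrt n$ and let $\hat\mu$ be the midrange of the values of $\mu$ in $\mathcal C_\eta$, or zero if the set is empty.

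*Remark 1.* The coordinates $x$ and $y$ are position and frequency. The proof shows that the stored data reveal the local Fourier transform of the mixing distribution inside $\Omega_S$ and hide it outside.

*Remark 2.* Independence enters the upper bounds in Theorem 1 and Propositions 1, 2 and 4 only through the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. Their asymptotic conclusions therefore persist, with $\eta$ multiplied by a constant, if the sample splits into a bounded number of IID subsamples. This includes $M$-dependent sequences and images.

# 3 Choosing the Encoding

## 3.1 The Best Order-Preserving Encodings

**Proposition 1.**

*(a) Every encoding, and also the unrounded data, has $R_n\ge(1-o(1))\kappa\bar\sigma/\sqrt L$. As $m\to\infty$, uniformly in $n$ and in the cut points,*

$$R_n\ge(1-o(1))\frac{\kappa\bar\sigma}{\sqrt{2m}}.$$

*(b) If $m\to\infty$ and $m=o(L)$, then equally spaced cut points on a suitable interval give $R_n\sim\kappa/\omega$, with $\omega=\sqrt{2m}/\bar\sigma$.*

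*(c) For a $T$-type encoding, let $\omega=\min(\pi/h,\sqrt L/\bar\sigma)$. If $\omega\to\infty$, $a/\omega\to\infty$ and $\log a=o(\omega^2)$, then $R_n\sim\kappa/\omega$.*

The unrounded risk $\kappa\bar\sigma/\sqrt L$ serves as our benchmark. By (c), a suitable $T$-type encoding attains it whenever $m/L\to\infty$. The best risk is nonincreasing in $m$, and (b) applies however slowly $m/L$ tends to zero. Hence the benchmark's rate is attainable if and only if $\liminf m/L>0$.

## 3.2 Storage of $p$-values

For $\tau>0$, define the following sums over odd $j\ge1$:

$$\mathcal A=\sum\frac1{\sinh^2j\tau},\qquad \mathcal H=\sum\frac{(-1)^{(j-1)/2}}{\sinh j\tau},\qquad \mathcal L=\sum\frac{j\tau\coth j\tau-\frac12}{\sinh^2j\tau}.$$

We show in the Appendix that

$$\alpha=\mathcal A^2/\mathcal L,\qquad \mathcal E(\alpha)=\mathcal H^2/\mathcal L \tag{5}$$

defines a continuous nondecreasing function $\mathcal E:(0,\infty)\to(0,1)$, which tends to one at infinity.

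**Proposition 2.** *For the $p$-type encoding with $m\to\infty$, we have $R_n\sim\kappa/\omega$, where*

$$\bar\sigma^2\omega^2=\begin{cases}2\min\left\{m,\ \dfrac{L}{\log(L/\log m)}\right\}&\text{if }(\log m)/L\to0,\\[2mm] \mathcal E(2r/\bar\sigma^2)\,L&\text{if }(\log m)/L\to r\in(0,\infty),\\[1mm] L&\text{if }(\log m)/L\to\infty.\end{cases}$$

Thus stored $p$-values keep the benchmark's rate if and only if $\liminf\gamma/\log n>0$. They keep its constant if and only if $\gamma/\log n\to\infty$. Either goal takes exponentially more bits than it does under $T$-type storage.

*Remark 3.* The loss from using fewer bits grows slowly. The values $\tau=2,1.5,1$ give $(\alpha,\mathcal E)\approx(0.048,0.61)$, $(0.19,0.78)$, $(0.88,0.95)$. The argument $\alpha$ is the limit of $a^2/(\sigma^2L)$, where $a$ is the largest cut point. This ratio is about $0.87$ for the mouse study of Nguyen et al. (2018), taking $\gamma=16$, $n=2818191$ and $\sigma=1.2$. Since our asymptotics are in $\log n$, such numbers are only indicative.

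## 3.3 Encodings That Do Not Preserve Order

A *general encoding* passes each $Z_i$ independently through the same Markov kernel into $m$ symbols.

**Proposition 3.** *Under every general encoding, two models whose null means differ by at least $2A(\varepsilon/2)^m$ give identically distributed data. Hence $R_n\ge A(\varepsilon/2)^m$. Conversely, there are general encodings with $m=O(\log L)$ and $R_n\sim\kappa\bar\sigma/\sqrt L$.*

Table 1: Bits per test that are necessary and sufficient for $R_n=O(1/\sqrt{\log n})$.

| Encoding | Bits |
|---|---|
| $p$-type | order $\log n$ |
| Best order-preserving | $\log_2\log n+O(1)$ |
| Best general | $\log_2\log\log n+O(1)$ |

# 4 FDR Control from Binned Data

Let $\beta\in(0,1)$ be the target level and let $\bar\pi$ be a known upper bound for $\pi_0$. The choice $\bar\pi=1$ is always available. Reject the hypotheses with $Z_i>\hat b$, where $\hat b$ is the smallest $b\in B$ satisfying

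$$\bar\pi\sup_{\mathcal C_\eta}\bar\Phi\left(\frac{b-\mu}\sigma\right)+\eta\le\beta\{1-\hat F(b)\}. \tag{6}$$

Reject nothing if there is no such $b$ or if $\mathcal C_\eta$ is empty. The rule combines a confidence envelope (Genovese & Wasserman, 2004) with a confidence region for the null (Roquain & Verzelen, 2022).

We compare it with an oracle that knows the model but adds a margin $\Lambda$ to the null mean. For $K>0$, let $b_K(\Lambda)$ be the smallest cut point in $[-K,K]$ with

$$\bar\pi\,\bar\Phi\left(\frac{b-\mu-\Lambda}\sigma\right)\le\beta\{1-F(b)\},$$

or infinity if there is none. A procedure *attains margin $\Lambda$* if, for every fixed $K$, it has $\mathrm{FDP}\le\beta$ and rejects every hypothesis with $Z_i>b_K(\Lambda)$, with probability tending to one uniformly over models with $\pi_0\le\bar\pi$.

**Proposition 4.**

*(a) For every $n$, $B$ and $\eta>0$, rule (6) has $\mathbb P(\mathrm{FDP}>\beta)\le4e^{-2n\eta^2}$. Hence $\mathrm{FDR}\le\beta+4e^{-2n\eta^2}$.*

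*(b) In the settings of Theorem 1, Proposition 1(b,c) and Proposition 2, rule (6) with $\eta=\omega/\sqrt n$ attains margin $c/\omega$ for every $c>2\kappa$.*

*(c) In the same settings, let $\bar\pi=1-\varepsilon>\beta$. Suppose that the bins meeting any fixed bounded interval have width $o(1/\omega)$, as they do under $p$-type encoding. Then no procedure based on the stored data attains margin $c/\omega$ for any $c<2\kappa$.*

# 5 Conclusions

The effect of a regular encoding on the empirical null is summarized by one number, the height of its quadrature domain. That number fixes both the minimax risk and the margin needed for control of false discoveries. It also gives a quantitative basis for the advice of Nguyen et al. (2018) to store test statistics in preference to $p$-values.

Our results treat $\varepsilon$ as a fixed, known bound. The lower bound in Proposition 4 is for a known null proportion, and the oracle comparison concerns bounded thresholds, which yield a positive fraction of discoveries. We have not studied efficient computation of (4).

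# Appendix

Constants $c,C>0$ may change from line to line and may depend on fixed parameters, but not on $n$. We write $D(z,r)$ for an open disc, $\mathrm dz$ for area measure and $\|\cdot\|$ for the $L^2(\mathbb R)$ norm. Once $\sigma$ has been chosen, we measure data, means and cut points in units of $\sigma$.

## Geometry of the Domains

The function $w_U$ is even in $y$ and is $C^1$ off $U$. The set $\Omega_U$ contains $U$, increases with $U$ and has area $2\pi|U|$ (Gustafsson & Sakai, 1994; Lieb et al., 2019, Thm. 3.2). We also use the theorem of Gustafsson & Sakai (2003): since $U\subset\mathbb R$, *the set $\Omega_U$ is a union of open discs centered on $\mathbb R$.*

**Lemma 1.** *Let $d=|U|$.*

*(a) $\Omega_U\subset\bigcup_{b\in U}D(b,\sqrt{2d})$.*

*(b) The function $w_U$ is nonincreasing in $|y|$, and $H_U^2$ is $2\bar H_U$-Lipschitz.*

*(c) Given $C_0$ and $\delta\in(0,1)$, there is $c>0$ with the following property. If $H=H_U(x_0)\ge\bar H_U/C_0$, then $w_U\ge cH^2$ for $|x-x_0|\le cH$ and $|y|\le(1-\delta)H$.*

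*(d) If $U\subset[-a,a]$ with $a=o(\sqrt d)$, then $H_U(0)\sim\bar H_U\sim\sqrt{2d}$.*

*Proof.* (a) The radial solution of (2) with source $2\pi d\,\delta_b$ vanishes outside $D(b,\sqrt{2d})$. The average of these solutions over $b\in U$ dominates $w_U$, by minimality.

(b) The function $-\partial_yw_U$ is harmonic in $\Omega_U\cap\{y>0\}$. It vanishes on the boundary except at $b\in U$, near which it equals $y/|z-b|^2+o(1)$. It is therefore nonnegative.

If $x+iy\in D(x_1,r)\subset\Omega_U$ with $x_1$ real, then $|x-x_1|\le r\le\bar H_U$. Thus

$$H_U(x')^2\ge r^2-(x'-x_1)^2\ge y^2-2\bar H_U|x-x'|-|x-x'|^2.$$

Let $y\uparrow H_U(x)$ and subdivide the interval between $x$ and $x'$.

(c) Take a sequence of counterexamples with $c\to0$, and rescale them as $w_U(x_0+Hz)/H^2$. In the upper half-plane these functions are nonnegative, have Laplacian in $[0,1]$, and vanish for $y\ge C_0$. By Harnack's inequality and interior estimates, a subsequence converges locally uniformly to some $w$. By (b), we may assume that the rescaled heights converge to a continuous function $h$ with $h(0)=1$, and we have $w(iy)=0$ for $y\ge1-\delta$.

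For small $c'$, the set $\{|x|<c',\,0<y<h(x)\}$ is connected. There $\Delta w=1$, and $-\partial_yw$ is harmonic, nonnegative and zero at some point. It thus vanishes identically. Since $w=0$ on the graph of $h$, we get $w=0$ on the whole set, contradicting $\Delta w=1$.

(d) By (a), $\Omega_U$ lies in $D(0,a+\sqrt{2d})$ and fills a fraction $1-o(1)$ of it. The Lipschitz bound turns this into uniform convergence of the rescaled heights. ∎

## Gaussian Sums and Entire Functions

Put $k(z)=\pi^{-1/4}e^{-z^2/2}$ and $e_z(\theta)=k(\theta-x)e^{iy(x-\theta)}$. For $\lambda\in L^2(\mathbb R)$, let

$$\mathcal T\lambda(z)=\int k(z-\theta)\lambda(\theta)\,\mathrm d\theta=e^{y^2/2}\langle\lambda,e_z\rangle.$$

This is the transform of Bargmann (1961). It maps $L^2(\mathbb R)$ onto the entire functions $g$ with $\int|g|^2e^{-y^2}\mathrm dz<\infty$, and

$$\int\langle\lambda,e_z\rangle\langle e_z,\lambda'\rangle\,\mathrm dz=2\pi\langle\lambda,\lambda'\rangle,\qquad|\langle e_z,e_\zeta\rangle|=e^{-|z-\zeta|^2/4}. \tag{7}$$

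Let $\Pi_U$ be the orthogonal projection onto the span of $\{e_b:b\in U\}$, and put $p_U(b)=\|e_b-\Pi_Ue_b\|$. The matrix in (3) is $n$ times a Gram matrix, so adjoining $b$ to $U$ multiplies its determinant by $np_U(b)^2$. The maximizer $S$ therefore satisfies

$$p_S(b)\le n^{-1/2}\quad(b\in B),\qquad p_{S\setminus\{b\}}(b)\ge n^{-1/2}\quad(b\in S). \tag{8}$$

**Lemma 2.** *Let $g$ be entire, with $|g(z)|\le e^{y^2/2}$ everywhere and $|g|\le tn^{-1/2}$ on $S$. Then, for $z\in\Omega_S\setminus\mathbb R$,*

$$|g(z)|\le\left\{1+t|S|\left(1+\frac{\operatorname{diam}\Omega_S}{|y|}\right)\right\}e^{y^2/2-w_S(z)}.$$

*Proof.* If an entire function $f$ vanishes on $S$, then $\log|f|-y^2/2+w_S$ is subharmonic in $\Omega_S$, by (2). A bound $|f|\le Me^{y^2/2}$ on the boundary thus gives $|f|\le Me^{y^2/2-w_S}$ inside.

For $b\in S$, put $\ell_b=\mathcal T(e_b-\Pi_{S\setminus\{b\}}e_b)/p_{S\setminus\{b\}}(b)^2$. This function is one at $b$ and zero on the rest of $S$. By (8), $|\ell_b|\le\sqrt n\,e^{y^2/2}$. Apply the preceding observation to $g-\sum_bg(b)\ell_b$ and to each $(z-b)\ell_b(z)$. ∎

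**Lemma 3.** *Let $w\ge0$ vanish on $D(z_0,2t)$, where $t\ge1$, and let $v=y^2/2-w$ be subharmonic. Then there is $\lambda\in L^2(\mathbb R)$ with*

$$\|\lambda-e_{z_0}\|\le Ce^{-t^2/4},\qquad\int_{|z-z_0|>2t}|\mathcal T\lambda|^2e^{-2v}\,\mathrm dz\le C.$$

*Consequently, for every finite $U\subset\mathbb R$,*

$$\|\Pi_Ue_z\|\le C\exp\{-\operatorname{dist}(z,\Omega_U)^2/16\}. \tag{9}$$

*Proof.* We use the following form of the estimate of Hörmander (1965). If $\varphi$ is subharmonic on $\mathbb C$, and $\Delta\varphi\ge2$ near the compact support of a smooth function $q$, then $\bar\partial u=q$ has a solution with $\int|u|^2e^{-\varphi}\le2\int|q|^2e^{-\varphi}$.

Let $f=\mathcal Te_{z_0}$. Take a smooth cutoff $\chi$ that equals one on $D(z_0,t)$, is supported in $D(z_0,2t)$, and has $|\nabla\chi|\le2$. Apply the estimate with $\varphi=2v$ and $q=f\bar\partial\chi$. By (7), $\int|u|^2e^{-2v}\le Ce^{-t^2/2}$.

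The function $g=\chi f-u$ is entire. Since $2v\le y^2$, we have $\int|g-f|^2e^{-y^2}\le Ce^{-t^2/2}$. Hence $g=\mathcal T\lambda$, with $\lambda$ as claimed.

When $w=w_U$, the weight $e^{-2v}$ is not integrable near any $b\in U$. Thus $g$ vanishes on $U$, so that $\Pi_U\lambda=0$. This proves (9), which is trivial at distances below two. ∎

## A Criterion for Upper Bounds

Say that **(V)** holds if, for each fixed $C$, any two models whose distribution functions differ by at most $C\omega/\sqrt n$ on $B$ satisfy, uniformly and in the original units,

$$|\mu-\mu'|\le\frac{2\kappa+o(1)}\omega,\qquad|\sigma-\sigma'|=O(\omega^{-2}).$$

By the DKW inequality (Massart, 1990), the true model lies in $\mathcal C_{\omega/\sqrt n}$ with probability at least $1-2e^{-2\omega^2}$. Hence (V) implies $R_n\le(\kappa+o(1))/\omega$.

Take two such models with $\sigma\le\sigma'$, and work in units of $\sigma$. Both are location mixtures of $N(0,1)$, once the second mixing distribution is convolved with $N(0,r^2)$, where $r^2=\sigma'^2/\sigma^2-1$. Let $\nu$ be the difference of the mixing distributions and $g$ the difference of the distribution functions. Then $g$ is the convolution of $\phi$ with $\theta\mapsto\nu(-\infty,\theta]$. So $g$ is entire, $|g(z)|\le e^{y^2/2}$, and $g'=\phi*\nu$.

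**Lemma 4.** *Suppose that for every $\delta>0$ there are functions $\psi_n:\mathbb R\to[0,1]$, with $\psi_n(0)\to1$ and Lipschitz constants tending to zero, such that*

$$\int\psi_n(\theta)e^{iy\theta}\,\nu(\mathrm d\theta)\to0 \tag{10}$$

*uniformly over these pairs and over $1/\omega\le y\le(1-\delta)\sigma\omega$. Then (V) holds.*

*Proof.* Since $\mu,\mu'$ and $r$ are bounded, (10) gives

$$e^{iy\mu}(1-\varepsilon+\varepsilon q)=e^{iy\mu'-r^2y^2/2}(1-\varepsilon+\varepsilon q')+o(1)$$

for some $q,q'$, depending on $y$, with $|q|,|q'|\le1$. Each bracket has modulus in $[1-2\varepsilon,1]$ and argument in $[-\kappa,\kappa]$.

Comparing moduli gives $r^2y^2=O(1)$. Comparing arguments shows that $y(\mu-\mu')$ is within $2\kappa+o(1)$ of $2\pi\mathbb Z$. It is $o(1)$ at $y=1/\omega$, and $2\kappa<\pi$. By continuity, $y|\mu-\mu'|\le2\kappa+o(1)$ throughout the range. Take the largest $y$ and let $\delta\downarrow0$. ∎

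## A Criterion for Lower Bounds

Fix $u\in(0,\kappa)$ and $\delta,s>0$. Let $H\to\infty$ and $W=(1+3\delta)H$. For $j\ge0$, put

$$t_j=(j+\tfrac12)\pi,\qquad c_j=\frac{2(-1)^ju\cos u}{t_j^2-u^2}.$$

A Fourier sine expansion gives $\sin(u\xi)=\sum_jc_j\sin(t_j\xi)$ on $[-1,1]$. This is the classical device behind Bernstein-type inequalities (Boas, 1954, Ch. 11). At $\xi=1$ it yields $\sum_j|c_j|=\sin u$. Define

$$\nu_0=\delta_{u/W}-\delta_{-u/W}-\sum_jc_j\exp\left(-\frac{t_j^2-u^2}{2s^2W^2}\right)(\delta_{t_j/W}-\delta_{-t_j/W}),$$

and let $N(\theta)=\nu_0(-\infty,\theta]$.

Without the exponential factors, the Fourier transform of this measure would be bounded by four and would vanish on $[-W,W]$. The factors convolve it with a bounded multiple of the $N(0,s^{-2})$ density. Hence $\hat\nu_0$ and $\hat\nu_0'$ are bounded. Using also $\hat\nu_0(0)=0$, we get

$$|N(\theta)|\le Ce^{-\theta^2/(2s^2)},\qquad|\hat\nu_0|+|\hat\nu_0'|+|\hat N|\le e^{-cH^2}\ \text{ on }\ |\xi|\le(1+\tfrac52\delta)H. \tag{11}$$

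A *correction* is a real function $\varrho$ with $\int\varrho=0$ and $\int|\varrho|\le H^{-2}$. Given one, use the Jordan decomposition to write

$$\nu_0-\varrho\,\mathrm d\theta=\delta_{u/W}-\delta_{-u/W}+\lambda^+-\lambda^-.$$

The measures $\lambda^\pm$ have equal masses, which tend to $\sin u$. Let $Q$ be the standard Cauchy distribution, and define the probability measures

$$G_\pm=(1-\varepsilon)(\delta_{\pm u/W}+\lambda^\pm)+H^{-2}Q+p\,\delta_1, \tag{12}$$

where $p\to p_\infty=\varepsilon-(1-\varepsilon)\sin u>0$. Taken as the laws of $(\mu+\Theta)/\sigma$, they give two models with $\pi_0=1-\varepsilon$ and null means $\pm\sigma u/W$. In units of $\sigma$, their densities satisfy

$$f_\pm(x)\ge\frac{c}{H^2(1+x^2)},\qquad f_+-f_-=(1-\varepsilon)\,\phi*(\nu_0-\varrho). \tag{13}$$

Say that **(I)** holds if, for all $u,\delta,s$, we can choose $\sigma$, $H\sim\sigma\omega$ and a correction so that the two laws of one stored observation have $\chi^2$ divergence $o(1/n)$. The two samples then have total variation distance $o(1)$, and so $R_n\ge(1-o(1))\sigma u/W$. Letting $u\uparrow\kappa$ and $\delta\downarrow0$ shows that (I) implies $R_n\ge(\kappa-o(1))/\omega$.

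**Lemma 5.** *If $\bar H_U\le CH$ and $H_U(0)\le H+C$, then $\|\Pi_UN\|\le e^{-cH^2}$. If also $\log|U|=o(H^2)$, then $\varrho=(\Pi_UN)'$ is a correction. The resulting distribution functions satisfy*

$$|F_+(b)-F_-(b)|\le p_U(b)\,\|\Pi_{U\cup\{b\}}N\|\qquad(b\in\mathbb R). \tag{14}$$

*In particular, they agree on $U$.*

*Proof.* By Lemma 1(b), there is a fixed $\delta'>0$ such that $H_U\le(1+\delta)H$ on $|x|\le2\delta'H$. Let $E=\{|x|\le\delta'H,\ |y|\ge(1+2\delta)H\}$. On $E$ we have $\operatorname{dist}(z,\Omega_U)\ge\max(cH,|y|-CH)$. So (9) gives $\int_E\|\Pi_Ue_z\|^2\mathrm dz\le e^{-cH^2}$.

By Plancherel's identity, the two marginals of $|\langle N,e_z\rangle|^2$ are $2\pi(N^2*k^2)(x)$ and $(|\hat N|^2*k^2)(y)$. So (11) gives $\int_{E^c}|\langle N,e_z\rangle|^2\mathrm dz\le e^{-cH^2}$.

Every $\lambda$ in the range of $\Pi_U$ satisfies $|\langle\lambda,e_z\rangle|\le\|\lambda\|\,\|\Pi_Ue_z\|$. Express $\langle N,\lambda\rangle$ by (7), and apply the Cauchy–Schwarz inequality on $E$ and on $E^c$. This proves the first claim.

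For such $\lambda$, we also have $2\pi\lambda=\int\langle\lambda,e_z\rangle e_z\,\mathrm dz$, and $\int|e_z'|\le C(1+|y|)$. By (9) and Lemma 1(a), $\int|\lambda'|\le C|U|^{5/2}\|\lambda\|$. Hence $\varrho$ is a correction.

Finally, $F_+-F_-=(1-\varepsilon)\phi*(N-\Pi_UN)$. Its value at $b$ is $\langle N,e_b-\Pi_Ue_b\rangle$ times a constant smaller than one. The vector $e_b-\Pi_Ue_b$ lies in the range of $\Pi_{U\cup\{b\}}$, which gives (14). ∎

## Proof of Theorem 1

*Property (V).* Take a pair of models as in Lemma 4, and let $S=S(\sigma)$. By regularity and Lemma 1(a), $|S|$ and $\operatorname{diam}\Omega_S$ are $e^{o(\omega^2)}$. Also $H_S(0)\ge\sigma\omega$. Lemmas 1(c) and 2 therefore give

$$|g(x+iy)|\le e^{y^2/2-c\omega^2}\qquad\text{for }|x|\le c\omega,\quad1/\omega\le y\le(1-\delta)\sigma\omega.$$

Let $\chi(x)=(1-|x|/(c\omega))_+$ and $\psi_n=\chi*\phi$. Then

$$\int\psi_n(\theta)e^{iy\theta}\nu(\mathrm d\theta)=e^{-y^2/2}\int\chi(x)e^{iyx}g'(x+iy)\,\mathrm dx.$$

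Integration by parts shows that this tends to zero, so Lemma 4 applies.

*Property (I).* Choose $\sigma$ so that $H=H_S(0)\sim\sigma\omega$, and use the correction of Lemma 5 with $U=S$. For $b\in B\setminus S$, put $S'=S\cup\{b\}$. The domain $\Omega_{S'}$ contains $\Omega_S$ and exceeds it in area by $2\pi$.

A disc of radius $r>\bar H_S$ centered on $\mathbb R$ has area at least $\pi(r-\bar H_S)^2/2$ outside $\Omega_S$. Hence $\bar H_{S'}\le\bar H_S+2$. By Lemma 1(b), both height functions are then at least $H/2$ and $C$-Lipschitz on $|x|\le cH$. Their difference is nonnegative and has integral $\pi$, so $H_{S'}(0)\le H+C$.

Lemma 5 thus applies to $S'$, uniformly in $b$. By (8) and (14),

$$\max_{b\in B}|F_+(b)-F_-(b)|\le n^{-1/2}e^{-cH^2}. \tag{15}$$

By regularity and (13), there are $e^{o(H^2)}$ bins, each with probability at least $e^{-o(H^2)}$. The $\chi^2$ divergence is therefore $o(1/n)$. ∎

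## Proof of Proposition 1

(a) For unrounded data, take $\sigma=\bar\sigma$ and $H=\sqrt L$. Let $\hat\varrho=\chi\hat\nu_0$, where $\chi$ is an even smooth cutoff with bounded derivative, equal to one on $|\xi|\le(1+\delta)H$ and to zero on $|\xi|\ge(1+2\delta)H$. By (11), $\int|\varrho|\le C(\|\hat\varrho\|+\|\hat\varrho'\|)\le e^{-cH^2}$, so $\varrho$ is a correction. By (13) and Plancherel's identity, the $\chi^2$ divergence is at most

$$CH^2\int(1+x^2)(f_+-f_-)^2\,\mathrm dx\le CH^2\int_{|\xi|>(1+\delta)H}(1+\xi^2)e^{-\xi^2}\mathrm d\xi=o(1/n).$$

Thus (I) holds with $\omega=\sqrt L/\bar\sigma$, under every encoding.

For the second bound, take $\sigma=\bar\sigma$, $U=B$ and $H=\sqrt{2m}$. Lemmas 1(a) and 5 give two models with identical bin probabilities.

(b) We first record two estimates. Let $U\cup\{b\}\subset[-a,a]$, with $a\ge1$ and $|U|=d$, and put $q(z)=\prod_{b'\in U}(z-b')$. The number $p_U(b)$ is the largest value of $|\mathcal T\lambda(b)|$ over unit vectors $\lambda$ whose transform vanishes on $U$. The maximum principle for $\mathcal T\lambda/q$ on $|z|\le2\sqrt d$ gives

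$$p_U(b)\le(2e^2a/\sqrt d)^d\qquad\text{if }d\ge a^2. \tag{16}$$

The trial function $q(z)e^{-z^2/4}$ gives $p_U(b)\ge c\,e^{-a^2/4}|q(b)|\{C(d+a^2)\}^{-d/2}$.

Now take $U=S$. Suppose that $B\subset[-a,a]$ contains $d+1$ points with gaps at least $a'/d$. The $d$th divided difference of $q$ on these points equals one. Hence $|q|\ge d!\,\{a'/(2d)\}^d\ge\{a'/(2e)\}^d$ at one of them, and (8) yields

$$L\le d\log\frac{C(d+a^2)}{a'^2}+\frac{a^2}2+C. \tag{17}$$

Space the cut points equally on $[-a_0,a_0]$, where $a_0^2=m/\min(L/m,\sqrt m)$. If $S\ne B$, then (17) applies with $a=a_0/\sigma$ and $a'=ca$. It gives $L\le m\log(CL/m)+Cm=o(L)$, which is impossible. So $|S|=m-1$ for every $\sigma$. Lemma 1(d) gives regularity and the stated bandwidth, and Theorem 1 applies.

(c) We first prove (V). Put $Y=\sigma\omega$, so that $Y^2\le L$ and the rescaled step is at most $\pi/Y$. Choose $s\to\infty$ with $s\le\omega$ and $a/(s\omega)\to\infty$. Put $\rho=s^2/(1+s^2)$, $\xi=y/\rho$ and

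$$f(x)=g(x)\frac{\mathrm d}{\mathrm dx}e^{i\xi x-x^2/(2s^2)}.$$

Integration by parts and a Gaussian integral give

$$\int f=-\sqrt\rho\,e^{-\rho\xi^2/2}\int e^{-\theta^2/(2+2s^2)}e^{iy\theta}\nu(\mathrm d\theta).$$

Extend the grid of cut points to the whole line. Since $|g|\le C\omega/\sqrt n$ on $B$ and $|g|\le1$ elsewhere, the Riemann sum of $f$ over this grid is at most $\omega^Ce^{-Y^2/2}$ in modulus.

By Poisson summation, the sum differs from $\int f$ by at most the sum of $|\hat f|$ over the nonzero multiples of a frequency that is at least $2Y$. Shifting the contour by $t=\rho(2Y-\xi)$ bounds this difference by

$$\omega^C\sum_{j\ge1}e^{t^2/(2\rho)+\xi t-2jYt}\le\omega^Ce^{-\rho(2Y-\xi)^2/2}.$$

For $y\le(1-\delta)Y$, both bounds are $o(e^{-\rho\xi^2/2})$. This proves (10).

By (a), it remains to prove (I) when $\omega=\pi/h$. The rescaled cut points are then zeros of $\cos(Yz)$. By minimality,

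$$w_B\le(y^2+Y^2)/2-\log|\cos(Yz)|,$$

so $w_B\le1$ on the line $y=Y$. The function $w_B-(Y+2-y)_+^2/2$ is subharmonic in $\Omega_B\cap\{y>Y\}$ and nonpositive on its boundary. Hence $\bar H_B\le Y+2$. Apply Lemma 5 with $U=B$ and $H=Y$. ∎

## Proof of Proposition 2

In units of $\sigma$, the largest cut point $a$ satisfies $a^2\sim2(\log m)/\sigma^2$.

*Step 1: the case $\log m=o(L)$.* Put $d=|S|$ and $d_*=L/\log(L/\log m)$. Then $a^2=o(\min(m,d_*))$. By (8) and (16), either $d-1<a^2$ or

$$(d-1)\log\frac{d-1}{4e^4a^2}\le L.$$

Thus $d\le(1+o(1))d_*$.

Suppose that $S\ne B$. If $m\ge L^2$, the gaps within $[-a/2,a/2]$ are at most $m^{-3/4+o(1)}$, so (17) applies with $a'=ca$. If $m<L^2$, it applies with $a'=c$, because all gaps are at least $c/m$. In both cases the logarithm in (17) is at most $(1+o(1))\log(L/\log m)$. Thus $d\ge(1-o(1))d_*$.

Whether or not $S=B$, we conclude that $d\sim\min(m,d_*)$, uniformly in $\sigma$. Lemma 1(d) and $\log m=o(d)$ give regularity and the stated bandwidth.

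*Step 2: an explicit potential.* Fix $\tau>0$ and consider the rectangle of points $\zeta=t+is$ with $0<t<\pi$ and $0<s<\tau$. Summing over odd $j$, define

$$z(\zeta)=-\sum\frac{\cos j\zeta}{\sinh^2j\tau},\qquad J(\zeta)=\sum\frac{\sin j(\zeta-i\tau)}{\sinh j\tau}=\mathcal H\operatorname{sn}\frac{2\mathsf K(\zeta-i\tau)}\pi.$$

The last identity is the Fourier series of the Jacobi function with nome $e^{-2\tau}$ and quarter period $\mathsf K$ (Whittaker & Watson, 1927, Ch. 22). Thus $\operatorname{Re}J>0$ in the rectangle, and $J$ is imaginary on the vertical sides and positive on the horizontal sides. On the top it is concave, with maximum $\mathcal H$ at $t=\pi/2$. On the segment $t=\pi/2$ inside the rectangle, $J>\mathcal H$.

The harmonic function $y=\operatorname{Im}z$ equals $J$ on the top and vanishes on the other sides. The maximum principle gives $y>0$ and $y_{ss}=-y_{tt}\ge0$. Hence $\operatorname{Re}z'=y_s\ge y/s>0$, and $z$ is injective on the rectangle. Its image is the region between $\mathbb R$ and a graph whose greatest height is $\mathcal H$, at $x=0$. The bottom side maps onto the slit $[-\mathcal A,\mathcal A]$.

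On this region, define a harmonic function $v$ by $v_y+iv_x=J$. Its gradient agrees with that of $y^2/2$ on the graph, so we may take $v=y^2/2$ there. On the slit, $v$ is constant and $v_y>0$. On the rest of the real boundary, $v_y=0$.

Extend $w^*=y^2/2-v$ evenly in $y$, and then by zero. The maximum principle gives $\partial_yw^*=y-\operatorname{Re}J<0$ in the region, so $w^*>0$ between the graph and its reflection. Moreover, $y^2/2-w^*$ is subharmonic, and $\Delta w^*=\mathbb I(w^*>0)$ off the slit.

The average of $v$ over $t$ is linear in $s$, because $v$ has zero normal derivative on the vertical sides. The value of $w^*$ on the slit is therefore

$$\frac1\pi\int_0^\pi\left(\tau yy_s-\frac{y^2}2\right)\bigg|_{s=\tau}\mathrm dt=\frac{\mathcal L}2.$$

Integrating along $x=0$ shows that it also equals $\int_0^{\mathcal H}(J-y)\,\mathrm dy>\mathcal H^2/2$. Hence $\mathcal H^2/\mathcal L<1$.

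Now replace $w^*(z)$ by $(L/\mathcal L)\,w^*(z\sqrt{\mathcal L/L})$. In the notation of (5), the new potential equals $L/2$ on $[-\sqrt{\alpha L},\sqrt{\alpha L}]$, and its domain has height $H^*=\sqrt{\mathcal EL}$. By the maximum principle, two such potentials with nested slits are ordered. So $\mathcal E$ is well defined and nondecreasing, and it is continuous because its range is an interval.

As $\tau\to\infty$, we have $\alpha\to0$. As $\tau\to0$, we have $(\tau^2\mathcal A,\tau\mathcal H,\tau^2\mathcal L)\to(\pi^2/8,\pi/4,\pi^2/16)$, so that $\alpha\to\infty$ and $\mathcal E\to1$.

*Step 3: fine grids.* Let $B'$ have gaps of order $L^{-3}$ and span an interval $I$ with endpoints $\pm(1+o(1))\sqrt{\alpha L}$. Every entire $g$ with $|g|\le e^{y^2/2}$ satisfies

$$\sup_I\left(|g|+L^{-2}|g'|\right)\le C\left(\max_{B'}|g|+n^{-1}\right). \tag{18}$$

Indeed, Cauchy's estimates show that a Taylor polynomial $q$ of degree $CL$ approximates both $g$ and $g'$ on $I$ to within $1/n$. Markov's inequality gives $\sup_I|q'|\le L^2\sup_I|q|$, and hence $\sup_I|q|\le2\max_{B'}|q|$.

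Let $S$ be the maximizer in (3) for $B'$. We claim that $H_S(0)\sim\bar H_S\sim H^*$. Below we may rescale $w^*$ by a factor $1+o(1)$ so that its slit contains $I$, or is contained in $I$.

Suppose that $\bar H_S=H_S(x_0)\ge(1+2\delta)H^*$ along a subsequence, and put $z_0=x_0+i(1+\delta)H^*$. Lemma 3, applied to $w^*$, gives $\lambda$ with $\|\lambda-e_{z_0}\|\to0$. Within distance one of $I$ we have $w^*\ge L/2-o(L)$. The integral bound in that lemma and the mean value inequality thus give $|\mathcal T\lambda|\le n^{-1/2}e^{o(L)}$ on $I$. But $w_S(z_0)\ge cL$ by Lemma 1(c), so Lemma 2 forces $\langle\lambda,e_{z_0}\rangle\to0$. This is a contradiction.

Suppose next that $H_S(0)\le(1-2\delta)H^*$ along a subsequence. By Lemma 1(b), the point $z_0=i(1-\delta)H^*$ is at distance at least $c\sqrt L$ from $\Omega_S$. Put $g=\mathcal T(e_{z_0}-\Pi_Se_{z_0})$. By (9), $|g|e^{-y^2/2}\to1$ at $z_0$. By (8) and (18), $|g|\le Cn^{-1/2}$ on $I$. Off the slit, $\log|g|-y^2/2+w^*$ is subharmonic in $\{w^*>0\}$, so it is at most $C$ there. Since $w^*(z_0)\to\infty$, this is again a contradiction, and the claim follows.

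The claim holds along every convergent sequence of values of $\sigma$. Hence fine grids are regular. By monotonicity of $\mathcal E$, their bandwidth is determined by $\sigma=\bar\sigma$.

*Step 4: the remaining cases.* Let $(\log m)/L\to r\in(0,\infty)$. Within $[-(1-\delta)a,(1-\delta)a]$, the gaps of $B$ are at most $n^{-c}$. So $B$ contains a fine grid spanning almost all of this interval. Property (V) passes from that grid to $B$. Letting $\delta\downarrow0$ proves (V) with the stated $\omega$.

For (I), construct the pair (12) from a fine grid on $[-a,a]$. By (13), (15) and (18), the $\chi^2$ divergence is $o(1/n)$ even if $Z_i$ is observed exactly on $[-a,a]$ and censored outside. The $p$-type datum is a function of this observation.

If $(\log m)/L\to\infty$, then $B$ contains fine grids with arbitrarily large $\alpha$. This gives (V), since $\mathcal E(\alpha)\to1$. Property (I) was shown in the proof of Proposition 1(a). ∎

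## Proof of Proposition 3

Let $\boldsymbol q(\theta)\in\mathbb R^m$ be the law of the stored symbol when $Z\sim N(\theta,\bar\sigma^2)$. Let $\mathcal K$ be the set of differences of two mixtures of these vectors. It is bounded, convex and symmetric.

Take $\lfloor(2/\varepsilon)^m\rfloor+1$ equally spaced points $\mu_j$ spanning $[-A,A]$. The sets

$$(1-\varepsilon)\{\boldsymbol q(\mu_j)-\boldsymbol q(0)\}+(\varepsilon/2)\mathcal K$$

all lie in $\mathcal K$. Comparing volumes in the span of $\mathcal K$ shows that two of them meet. For that pair, $(1-\varepsilon)\{\boldsymbol q(\mu_j)-\boldsymbol q(\mu_l)\}\in\varepsilon\mathcal K$, which proves the first claim.

For the converse we use multiscale phase unwrapping, as in sparse Fourier algorithms (Hassanieh et al., 2012). Fix $\rho\in(1,\pi/\kappa-1)$. Take frequencies $\xi_0<\dots<\xi_M$ in geometric progression with ratio $\rho$, where $\xi_0\le\kappa/A$, $\bar\sigma^2\xi_M^2=L-\sqrt L$ and $M=O(\log L)$.

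The encoder picks one of the functions $\cos(\xi_j\,\cdot)$ and $\sin(\xi_j\,\cdot)$ uniformly at random. It stores its choice, together with a random sign whose mean is the value of that function at $Z_i$. This uses $4(M+1)$ symbols. By Hoeffding's inequality, with probability $1-o(1/L)$ the stored data estimate the characteristic function at every $\xi_j$ to within $L/\sqrt n$.

At these frequencies, the characteristic function of any model has modulus at least $(1-2\varepsilon)n^{-1/2}e^{\sqrt L/2}$. Its argument is within $\kappa$ of $\xi_j\mu$, modulo $2\pi$. So, for any two models compatible with the estimates, $\xi_j(\mu-\mu')$ is within $2\kappa+o(1)$ of $2\pi\mathbb Z$, uniformly in $j$.

We have $\xi_0|\mu-\mu'|\le2\kappa$ and $2\rho\kappa<2\pi-2\kappa$. Induction on $j$ gives $\xi_M|\mu-\mu'|\le2\kappa+o(1)$. The midrange of the compatible means therefore attains the lower bound of Proposition 1(a). ∎

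## Proof of Proposition 4

(a) Let $N_{01}(b)$ be the number of null $z$-scores above $b$. Apply the DKW inequality to the $Z_i$, and again after replacing the non-null ones by $-\infty$. With probability at least $1-4e^{-2n\eta^2}$, the true model lies in $\mathcal C_\eta$ and

$$N_{01}(b)/n\le\pi_0\bar\Phi\{(b-\mu)/\sigma\}+\eta\qquad\text{for all }b.$$

On this event, (6) implies $N_{01}\le\beta N_R$.

(b) Properties (V) and (I) have been established in each of these settings. By (V) and Proposition 1(a), $\omega=O(\sqrt L)$, so $\eta=o(1/\omega)$. On the event in (a), property (V) gives

$$\sup_{(\mu',\sigma',G')\in\mathcal C_\eta}\bar\Phi\left(\frac{b-\mu'}{\sigma'}\right)\le\bar\Phi\left(\frac{b-\mu-c/\omega}\sigma\right)-\frac{c'}\omega$$

for $|b|\le K$ and some $c'>0$. Hence $b_K(c/\omega)$ satisfies (6) whenever it is finite.

(c) Suppose that a procedure attains margin $c/\omega$, with $c<2\kappa$. Use the pair (12) supplied by (I). Choose $u$ and $\delta$ so that its null means $\mu_\pm$ differ by at least $(c+c')/\omega$ in the original units, for some $c'>0$. We choose $s$ last.

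In units of $\sigma$, both densities converge uniformly to $f_\infty(x)=(1-p_\infty)\phi(x)+p_\infty\phi(x-1)$. The ratio $q_\infty=(1-\varepsilon)\phi/f_\infty$ is strictly decreasing. There is thus a unique $b_*$ with $(1-\varepsilon)\bar\Phi(b_*)=\beta\int_{b_*}^\infty f_\infty$, and $q_\infty(b_*)>\beta$.

Take $K>\bar\sigma|b_*|+1$, and let $b$ be the oracle threshold under $G_-$. Then $b\to b_*$. By the assumption on bin widths, the inequality defining $b$ is an equality up to $o(1/\omega)$. Also $F_+(b)-F_-(b)=o(n^{-1/2})$. Therefore

$$(1-\varepsilon)\bar\Phi(b-\mu_+)-\beta\{1-F_+(b)\}\ge c_0/\omega, \tag{19}$$

where $c_0>0$ does not depend on $s$.

Let $q(x)=(1-\varepsilon)\phi(x-\mu_+)/f_+(x)$ be the posterior null probability under $G_+$. We claim that

$$\int_{-\infty}^b(\beta-q)_+f_+\le Cs/\omega+o(1/\omega), \tag{20}$$

with $C$ independent of $s$. For large $n$ the integrand vanishes on $[-1,b]$. For $x<-1$, it is at most

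$$\int\{\beta\phi(x-\theta)-(1-\varepsilon)\phi(x-\mu_+)\}_+\,G_+(\mathrm d\theta),$$

and the atom at $\theta=1$ contributes nothing. Since $\beta<1-\varepsilon$, the positive part is at most $C\{\phi(x-\theta)^{1/2}-\phi(x-\mu_+)^{1/2}\}^2$. Its integral in $x$ is thus at most $C\min\{1,(\theta-\mu_+)^2\}$. The atoms at $\pm t_j/W$ therefore contribute at most $CW^{-2}\sum_je^{-t_j^2/(2s^2W^2)}\le Cs/W$. The continuous part of $G_+$ has mass $O(H^{-2})$. This proves (20).

Choose $s$ so that $Cs<c_0/2$. Under $G_-$, the procedure rejects every bin above $b$ that contains data, with probability tending to one. By (I), the same holds under $G_+$. Given the $z$-scores, the null indicators are independent with means $q(Z_i)$. Hence, on that event and under $G_+$,

$$N_{01}-\beta N_R\ge\sum_{Z_i>b}\{q(Z_i)-\beta\}-\sum_{Z_i\le b}\{\beta-q(Z_i)\}_+-O_{\mathbb P}(\sqrt n).$$

By (19) and (20), the right side is at least $c_0n/(3\omega)-O_{\mathbb P}(\sqrt n)$. So $\mathrm{FDP}>\beta$ with probability tending to one, which is a contradiction. ∎
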